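\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\TV}{\mathrm{TV}}
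\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\hspace{.7em}\ignorespaces}

\title{Optimal Rates for Propagation of Chaos in Contextual Flow Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the training trajectory of a \emph{contextual flow map}, a continuous-depth model of transformers, approaches its infinite-context limit as the context length $n$ grows. In embedding dimension $d$, Chen, Lin, Liu and Rigollet obtained the rate $n^{-1/d}$ in general and $\sqrt{d/n}$ for a restricted class containing transformers. For online gradient descent with step size $\eta$, we prove the rate $\sqrt{(1+\eta\log n)/n}$ under their general hypotheses and $n^{-1/2}$ in their restricted class. With one more derivative, and in particular for transformers with smooth activations, the rate is $1/n+\sqrt{\eta/n}$. All three bounds are dimension-free and are matched by lower bounds. The forward pass attains the rate $n^{-1/2}$ without any structural assumption. The upper bounds also hold for subsampled and Markovian contexts. They follow from sharp estimates on the bias of the loss gradient.
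\end{abstract}

\maketitle

\section{Introduction}

A transformer \cite{Vas} updates a token by letting it attend to a context, while the same layers update the context itself. Chen, Lin, Liu and Rigollet \cite{CLLR} model this mechanism by a \emph{contextual flow map} (CFM). This is the map $(x_0,\mu_0)\mapsto x_1$ defined by
\begin{equation}\label{eq:model}
\dot x_s=\cV(x_s,\mu_s;\theta(s)),\qquad
\partial_s\mu_s+\nabla\cdot\bigl(\mu_s\,\cV(\cdot,\mu_s;\theta(s))\bigr)=0,\qquad s\in[0,1].
\end{equation}
Here $s$ is depth, $x_s\in\RR^d$ is a distinguished token, $\mu_s$ is the distribution of the context tokens, and $\theta:[0,1]\to\RR^{d_\theta}$ is the parameter path. The main example is self-attention \cite{San}, for which $\theta=(Q,K,V)$ and
\begin{equation}\label{eq:attention}
\cV(x,\mu;\theta)=\frac{\int e^{\langle Qx,Ky\rangle}Vy\dd\mu(y)}{\int e^{\langle Qx,Ky\rangle}\dd\mu(y)}.
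\end{equation}

A model with context length $n$ receives an empirical measure $\wh\mu_0$ in place of the population measure $\mu_0$. This perturbs its output. It also perturbs every gradient used in training, and hence the learned parameters. We address the following question.
\begin{quote}
\emph{What is the exact order of the error caused by training on contexts of length $n$ instead of infinite contexts?}
\end{quote}
For transformers trained with small steps, this error turns out to be far smaller than the error of a single forward pass. The fluctuations of successive gradients cancel, and the bias that remains has order $1/n$.

\paragraph{Related work.}
The closest work is \cite{CLLR}, from which we take the model, the training algorithm and two of our three assumptions. For independent tokens, it bounds the forward and training errors by $n^{-1/d}$. When $\cV$ depends on $\mu$ through the integral of a kernel, it obtains $n^{-1/2}$ for the forward pass and $\sqrt{d/n}$ for training. Its conclusion asks which weaker structural conditions preserve the parametric rate. We know of no later improvement of these training bounds.

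Rates for a single attention layer are proved in \cite{BB,BLPV}. For deep attention with fixed weights, Srakar \cite{Sra} proves a functional central limit theorem on the sphere, with dimension-dependent estimates, and Duerinckx, Geshkovski and Rossi \cite{DGR} describe the correlations of order $1/n$ in a causal model. Limits of trained transformers in depth and in the number of heads are studied in \cite{BHFP,GR}. Uniform-in-time bounds in the width of ridge-regularized two-layer networks appear in \cite{GNS}.

Several of our tools come from other fields. For McKean--Vlasov systems with several derivatives in the measure, dimension-independent strong rates and weak errors of order $1/n$ are known \cite{ST,CST}; see also \cite{AL}. Our forward theorem is a low-regularity version of those results for \eqref{eq:model}. Its proof adapts the martingale interpolation between $\mu_0$ and $\wh\mu_0$ used by Jourdain and Tse \cite{JT}. Splitting a plug-in gradient into bias and noise is standard in conditional stochastic optimization \cite{HZCH,HK}, where the objective involves a function of one inner expectation. The new points here are the sharp bias of the gradient of an interacting flow, the dimension-free control of its fluctuations uniformly in depth, and the lower bounds.

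\paragraph{Our contributions.}
The table gives the training error at a fixed confidence level, with step size $\eta$.
\begin{center}
\smallskip
\begin{tabular}{lcc}
\toprule
Hypotheses & Rate in \cite{CLLR} & This paper\\
\midrule
General CFMs (\ref{ass:A}) & $n^{-1/d}$ & $\sqrt{(1+\eta\log n)/n}$\\
Kernel form (\ref{ass:A} and \ref{ass:B}) & $\sqrt{d/n}$ & $1/\sqrt n$\\
Smooth CFMs (\ref{ass:A} and \ref{ass:C}) & $n^{-1/d}$ & $1/n+\sqrt{\eta/n}$\\
Transformers with smooth activation & $\sqrt{d/n}$ & $1/n+\sqrt{\eta/n}$\\
\bottomrule
\end{tabular}
\smallskip
\end{center}
\begin{itemize}
\item[\textbf{(C1)}] \emph{Forward pass.} The distinguished token converges at the rate $n^{-1/2}$ with no structural condition on $\cV$ (Theorem~\ref{thm:forward}).
\item[\textbf{(C2)}] \emph{Backward pass.} The rates in the table hold on bounded training horizons, and at every iteration when the ridge penalty is large (Theorem~\ref{thm:backward}).
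\item[\textbf{(C3)}] \emph{Optimality.} Each rate is attained. The last one is attained by softmax attention in dimension one (Theorem~\ref{thm:lower}).
\item[\textbf{(C4)}] \emph{Dependent tokens.} The upper bounds cover sampling without replacement and uniformly ergodic hidden Markov contexts.
\end{itemize}

\paragraph{Assumptions.}
The hypotheses are stated in Section~\ref{sec:assumptions}. Assumption~\ref{ass:A} asks for locally Lipschitz first derivatives, and Assumption~\ref{ass:B} is the kernel form. Each is implied by the assumption of the same name in \cite{CLLR}. Assumption~\ref{ass:C} asks for one more derivative and imposes no structure. Appendix~\ref{app:transformers} verifies it for attention and for MLP layers with activations such as GELU.

\paragraph{Notation.}
Vectors carry the Euclidean norm $|\cdot|$, and derivatives carry the operator norm. The closed ball of radius $r$ is $B_r$, and $\cP_r$ is the set of probability measures on $B_r\subset\RR^d$ with the weak topology. We write $\bW_1$ for the Wasserstein distance and $\|\nu-\nu'\|_\TV=\sup_{|f|\le1}\int f\dd(\nu-\nu')$. A linear derivative of $f(\mu)$ is a map $\delta_\mu f$ such that
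\[
f(\mu')-f(\mu)=\int_0^1\!\!\int\delta_\mu f\bigl((1-t)\mu+t\mu'\bigr)(z)\dd(\mu'-\mu)(z)\dd t,
\]
and $\nabla_\mu f=D_z\delta_\mu f$ is the Lions derivative. All parameter paths are Lipschitz, and we set $\kappa_\theta=1+\Lip(\theta)$. Finally, $H^1$ is the Sobolev space of vector-valued paths on $[0,1]$. In every dimension, $\|f\|_{L^\infty}\le\|f\|_{L^1}+\|\dot f\|_{L^1}\le\sqrt2\,\|f\|_{H^1}$.

\section{Main results}\label{sec:main}

Throughout, $C$ and the constants implicit in $O(\cdot)$ depend only on the data $(R,M,L)$ of Section~\ref{sec:assumptions}. They do not depend on $d$, $d_\theta$, $n$, the step size or the ridge penalty.

\paragraph{Sampled contexts.}
We use only the following property of the random context.

\begin{definition}\label{def:sample}
Let $n\ge1$ be real. A random element $\wh\mu$ of $\cP_R$ is an \emph{$n$-sample} of $\mu$ if $\EE\wh\mu=\mu$ and the following holds. There are $\sigma$-fields $\cH_0\subseteq\dots\subseteq\cH_N$, with $\cH_0$ trivial and $\wh\mu$ measurable for $\cH_N$, and numbers $\epsilon_i\ge0$ with $\sum_i\epsilon_i^2\le4/n$, such that
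\[
\bigl|\EE[h(\wh\mu)\mid\cH_i]-\EE[h(\wh\mu)\mid\cH_{i-1}]\bigr|\le\epsilon_i\quad\text{almost surely}
\]
for each $i$ and each Borel $h:\cP_R\to\RR$ that is $1$-Lipschitz in total variation.
\end{definition}

The empirical measure of $n$ i.i.d.\ tokens, as in \cite{CLLR}, is an $n$-sample. So is that of $n$ tokens drawn without replacement from a longer context. A stationary hidden Markov context of length $m$ and mixing time $\tau$ is an $n$-sample with $n=m/(18\tau)$. See Lemma~\ref{lem:examples}.

\paragraph{Loss functional.}
For a target $y_0$ and a point loss $\ell$, let $\cL(\theta,\nu)=\ell(x_1,y_0)$, where \eqref{eq:model} is started from $(x_0,\nu)$. We denote by $\cG(\theta,\nu):[0,1]\to\RR^{d_\theta}$ its gradient $\delta\cL/\delta\theta$ for the $L^2$ pairing.

\paragraph{Online gradient descent.}
Fix an arbitrary stream $(x_0^k,\mu_0^k,y_0^k)_{k\ge0}$, and let $\cG_k$ be the gradient associated with $(x_0^k,y_0^k)$. Let $\wh\mu_0^k$ be an $n$-sample of $\mu_0^k$, drawn independently for each $k$. Given a step size $\eta>0$ and a ridge penalty $\lambda\in[0,\eta^{-1})$, the population and empirical versions of online gradient descent (OGD) are
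\begin{equation}\label{eq:OGD}
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,\cG_k(\theta_k,\mu_0^k),\qquad
\wh\theta_{k+1}=(1-\eta\lambda)\wh\theta_k-\eta\,\cG_k(\wh\theta_k,\wh\mu_0^k),\qquad\wh\theta_0=\theta_0.
\end{equation}

\subsection{Propagation of chaos for the forward pass}

Fix a path with $\|\theta\|_{L^\infty}\le M$ and an $n$-sample $\wh\mu_0$ of $\mu_0$. Let $x_s$ and $\wh x_s$ be the tokens obtained from $(x_0,\mu_0)$ and $(x_0,\wh\mu_0)$.

\begin{theorem}[Forward propagation of chaos]\label{thm:forward}
Under Assumption~\ref{ass:A}, $\sup_s|\EE\wh x_s-x_s|\le C/n$. Moreover, for each $\delta\in(0,1/2)$, with probability at least $1-\delta$,
\[
\sup_{s\in[0,1]}|x_s-\wh x_s|\le C\sqrt{\frac{\log(1/\delta)}n}.
\]
\end{theorem}

The second estimate is proved in \cite{CLLR} under the additional Assumption~\ref{ass:B}. The rate $n^{-1/d}$ is in general unavoidable for the Wasserstein distance between the two contexts. Theorem~\ref{thm:forward} shows that the token does not inherit it.

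\subsection{Propagation of chaos along online gradient descent}

For $\delta\in(0,1/2)$, define
\begin{equation}\label{eq:rate}
\varepsilon_n(\delta)=r_n+\sqrt{\frac{\eta\log(1/\delta)}n},\qquad
r_n=\begin{cases}
\sqrt{(1+\eta\log n)/n}&\text{under Assumption~\ref{ass:A}},\\[2pt]
1/\sqrt n&\text{under Assumptions~\ref{ass:A} and~\ref{ass:B}},\\[2pt]
1/n+\sqrt{\eta/n}&\text{under Assumptions~\ref{ass:A} and~\ref{ass:C}}.
\end{cases}
\end{equation}

\begin{theorem}[Backward propagation of chaos]\label{thm:backward}
In each case of \eqref{eq:rate}, there are $C$ and $\lambda_c$, depending only on $(R,M,L)$, with the following properties for all $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] \emph{Arbitrary ridge penalty.} Let $T>0$, and suppose that $\|\theta_k\|_{L^\infty}\le M+1$ for all $k\le T/\eta$. With probability at least $1-\delta$,
\[
\min\Bigl\{1,\ \max_{k\le T/\eta}\|\theta_k-\wh\theta_k\|_{L^\infty}\Bigr\}\le Ce^{CT}\varepsilon_n(\delta).
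\]
If $T\le1/\lambda_c$, the hypothesis on $\theta_k$ holds automatically and the minimum with $1$ can be omitted.
\item[(ii)] \emph{Large ridge penalty.} If $\lambda_c\le\lambda<\eta^{-1}$, then for each $k\ge0$, with probability at least $1-\delta$,
\[
\|\theta_k-\wh\theta_k\|_{L^\infty}\le C\varepsilon_n(\delta).
\]
\end{enumerate}
\end{theorem}

At training times $k\eta$ of order one, no term of $r_n$ can be reduced in a dimension-free bound.

\begin{theorem}[Optimality]\label{thm:lower}
Let each context consist of $n$ i.i.d.\ tokens.
\begin{enumerate}
\item[(i)] Suppose that $k\ge1$ and $(1+\lambda)k\eta\le1/50$. In each case of \eqref{eq:rate}, with $\lambda=0$ in the first, there is a model satisfying the corresponding assumptions with universal $(R,M,L)$ for which
\[
\EE\|\theta_k-\wh\theta_k\|_{L^\infty}\ge c\,k\eta\,r_n,
\]
where $c>0$ is universal. In the first case the model and its dimension may depend on $n$ and $\eta$. In the third case the model is \eqref{eq:attention} with $d=1$ and the squared loss.
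\item[(ii)] There is a model satisfying Assumptions~\ref{ass:A} and~\ref{ass:C} with the following property. If $\lambda=0$, $\eta\le1$ and $n$ is odd, then $\theta_k=0$ for all $k$, while $\|\wh\theta_k\|_{L^\infty}\ge1$ whenever $k\eta\ge\log_2(1+n^2)$.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices~\ref{app:OGD} and~\ref{app:lower}. We add three comments.

\smallskip\noindent\emph{Rate.}
For smooth transformers the training error is $o(n^{-1/2})$ as $n\to\infty$ and $\eta\to0$, and it is $O(1/n)$ when $\eta\le1/n$. Suppose that the trained model is then run on a context of length $n'$. By Theorem~\ref{thm:forward} and Lemma~\ref{lem:flow}, its output is within $O(r_n+1/\sqrt{n'})$ of the output of the model trained and run with infinite contexts, at fixed confidence and horizon. A training length $n\ge\max\{\sqrt{n'},\eta n'\}$ therefore loses nothing in the order of this bound.

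\smallskip\noindent\emph{Role of regularization.}
If the population trajectory stays bounded, Theorem~\ref{thm:backward}(i) gives convergence up to a training time $c\log n$, for small $c>0$, without any penalty. By Theorem~\ref{thm:lower}(ii), the order of this horizon is optimal.

\smallskip\noindent\emph{Comparison with prior work.}
The two regimes of \cite[Section~2.2]{CLLR} correspond to $T\le1/\lambda_c$ and $\lambda\ge\lambda_c$, up to the values of the constants. Taking $\log(1/\delta)=\eta^{-1}n^{1-2/d}$ with $d\ge3$ recovers the bound $n^{-1/d}$ proved there. The second case of \eqref{eq:rate} is the other bound proved there, with the factor $\sqrt d$ removed. The first case answers the question about structural conditions: none is needed when $\eta\log n=O(1)$, and otherwise their absence costs exactly a factor $\sqrt{\eta\log n}$.

\section{The adjoint equation}\label{sec:adjoint}

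As in \cite{BHFP}, we treat \eqref{eq:model} as an ordinary differential equation for the characteristic map. Let $\cX=C(B_R;\RR^d)$ with the supremum norm, and for $\nu\in\cP_R$ consider
\begin{equation}\label{eq:char}
\dot\Phi_s=\bV(\Phi_s,\nu;\theta(s)),\qquad
\bV(\Phi,\nu;\vartheta)(a)=\cV(\Phi(a),\Phi_\#\nu;\vartheta).
\end{equation}
With $\Phi_0=\mathrm{id}$, the solution of \eqref{eq:model} from $(x_0,\nu)$ is $x_s=\Phi_s(x_0)$, $\mu_s=(\Phi_s)_\#\nu$. Along it, for $a,b\in B_R$, set
\begin{gather*}
\sA_s(a)=D_x\cV(\Phi_s(a),\mu_s;\theta(s)),\qquad
\sD_s(a)=D_\theta\cV(\Phi_s(a),\mu_s;\theta(s)),\\
\sB_s(a,b)=\nabla_\mu\cV(\Phi_s(a),\mu_s;\theta(s))(\Phi_s(b)).
\end{gather*}

\begin{proposition}[Gradient via adjoint variables]\label{prop:adjoint}
Under Assumption~\ref{ass:A}, the linear system
\begin{equation}\label{eq:adjoint}
\begin{aligned}
-\dot p_s&=\sA_s(x_0)^\top p_s,&p_1&=\nabla_x\ell(x_1,y_0),\\
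-\dot q_s(b)&=\sA_s(b)^\top q_s(b)+\sB_s(x_0,b)^\top p_s+\int\sB_s(a,b)^\top q_s(a)\dd\nu(a),\quad&q_1&=0,
\end{aligned}
\end{equation}
has a unique solution in $\RR^d\times\cX$, and
\begin{equation}\label{eq:gradient}
\cG(\theta,\nu)(s)=\sD_s(x_0)^\top p_s+\int\sD_s(a)^\top q_s(a)\dd\nu(a).
\end{equation}
\end{proposition}

This is the adjoint formula of \cite[Section~3]{CLLR}, written along characteristics. We derive it in Appendix~\ref{app:adjoint} because the underlying duality identity is used again for the bias.

\section{Stability and bias estimates}\label{sec:stability}

In this section, parameter paths are bounded by $M+2$ in $L^\infty$ and measures belong to $\cP_R$. The proofs are in Appendix~\ref{app:adjoint}.

\subsection{Stability of the loss gradient}

Lipschitz bounds in total variation control the fluctuations of the gradient. Estimate \eqref{eq:stab2} below is a variant of the Wasserstein estimate in \cite[Section~4]{CLLR}. Estimate \eqref{eq:stab3} lets us handle all depths at once in a Hilbert space, with no covering argument.

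\begin{proposition}[Stability of the loss gradient]\label{prop:stability}
Under Assumption~\ref{ass:A}, there is $C_0=C_0(R,M,L)\ge1$ such that
\begin{gather}
\|\cG(\theta,\nu)\|_{L^\infty}\le C_0,\qquad\Lip(\cG(\theta,\nu))\le C_0\kappa_\theta,\label{eq:stab1}\\
\|\cG(\theta',\nu')-\cG(\theta,\nu)\|_{L^\infty}\le C_0\bigl(\|\theta'-\theta\|_{L^\infty}+\|\nu'-\nu\|_\TV\bigr).\label{eq:stab2}
\end{gather}
If Assumption~\ref{ass:C} also holds, then
\begin{equation}\label{eq:stab3}
\|\cG(\theta,\nu')-\cG(\theta,\nu)\|_{H^1}\le C\kappa_\theta\|\nu'-\nu\|_\TV.
\end{equation}
\end{proposition}

\subsection{Bias of the loss gradient}

The next theorem is the main ingredient of the upper bounds.

\begin{theorem}[Bias of the loss gradient]\label{thm:bias}
Let Assumption~\ref{ass:A} hold, and let $\wh\mu$ be an $n$-sample of $\mu$.
\begin{enumerate}
\item[(a)] We have $\|\EE\cG(\theta,\wh\mu)-\cG(\theta,\mu)\|_{L^\infty}\le C/\sqrt n$.
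\item[(b)] Under Assumption~\ref{ass:B}, $\EE\|\cG(\theta,\wh\mu)-\cG(\theta,\mu)\|_{L^\infty}\le C\kappa_\theta/\sqrt n$.
\item[(c)] Under Assumption~\ref{ass:C}, $\|\EE\cG(\theta,\wh\mu)-\cG(\theta,\mu)\|_{L^\infty}\le C/n$.
\end{enumerate}
\end{theorem}

For (c), we join $\mu$ to $\wh\mu$ by the martingale $\EE[\wh\mu\mid\cH_i]$ and expand the forward and adjoint equations along each increment. The linear terms have mean zero, and the quadratic terms sum to $O(1/n)$.

This expansion is unavailable in (a), where the coefficients of \eqref{eq:adjoint} are only Lipschitz. Instead, we insert a residual layer of size $h$ at depth $s$. The loss of the modified network has bias $O(1/n)$, and its difference quotient in $h$ equals a prescribed component of $\cG(s)$ up to $O(h)$. Hence $\cG(s)$ has bias $O(h+1/(nh))$, and we take $h=n^{-1/2}$. This combines a needle variation, as in optimal control, with the classical proof of Landau's interpolation inequality.

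\section{Assumptions}\label{sec:assumptions}

Fix $R,M>0$ and a nondecreasing function $L:[0,\infty)\to[1,\infty)$. Let $f(u,\mu)$ be a vector- or matrix-valued function of a Euclidean variable $u$ and a compactly supported probability measure $\mu$. We call $f$ \emph{regular} if the four maps
\[
f,\qquad D_uf,\qquad\delta_\mu f,\qquad\nabla_\mu f
\]
exist and, for each $r$, are bounded by $L(r)$ and $L(r)$-Lipschitz on $\{|u|\le r,\ \mu\in\cP_r,\ |z|\le r\}$. The distance is $|u-u'|+\bW_1(\mu,\mu')+|z-z'|$.

\begin{assumption}[Regularity]\label{ass:A}\leavevmode
\begin{enumerate}
\item[(A1)] All inputs satisfy $|x_0|,|y_0|\le R$ and $\mu_0\in\cP_R$. Also, $\|\theta_0\|_{L^\infty}\le M$ and $\Lip(\theta_0)\le M$.
\item[(A2)] For $|y|\le R$ and each $r$, the map $\nabla_x\ell(\cdot,y)$ is bounded by $L(r)$ and $L(r)$-Lipschitz on $B_r$.
\item[(A3)] The field $\cV(x,\mu;\vartheta)$ is regular with $u=(x,\vartheta)$. Also, $|\cV(x,\mu;\vartheta)|\le L(|\vartheta|)(1+r)$ whenever $|x|\le r$ and $\mu\in\cP_r$.
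\end{enumerate}
\end{assumption}

\begin{assumption}[Kernel form]\label{ass:B}
We have $\cV(x,\mu;\vartheta)=\cF\bigl(\int F(x,y;\vartheta)\dd\mu(y)\bigr)+G(x;\vartheta)$, where $F$ takes values in a Euclidean space. For each $r$, the maps $F,G,DF,DG$ are bounded by $L(r)$ and $L(r)$-Lipschitz on $B_r$. The map $\cF$ is $C^1$ near the convex hull of $F(B_r)$, and $D\cF$ is bounded by $L(r)$ and $L(r)$-Lipschitz on this hull.
\end{assumption}

\begin{assumption}[One more derivative]\label{ass:C}
The maps $D_x\cV$, $D_\theta\cV$, $\nabla_\mu\cV$ and $\nabla_x\ell(\cdot,y)$, for $|y|\le R$, are regular. For $\nabla_\mu\cV(x,\mu;\vartheta)(z)$, the Euclidean variable is $u=(x,\vartheta,z)$.
\end{assumption}

\section{Conclusion}

We have identified the worst-case cost of training a contextual flow map on finite contexts under three sets of hypotheses. It does not depend on the dimension. For smooth transformers it consists of a bias $1/n$ and a fluctuation $\sqrt{\eta/n}$.

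Some limitations remain. As in \cite{CLLR}, the constants grow rapidly with the Euclidean bounds $R$ and $M$. Our assumptions exclude ReLU activations and causal masks. Bounds valid at every iteration still require a large ridge penalty. Theorem~\ref{thm:lower}(ii) shows that some stability hypothesis is necessary, and it would be interesting to know whether local stability of the population trajectory gives the same dimension-free rates on much longer horizons.

\appendix

\section{Sampled contexts and the contextual flow: proof of Theorem~\ref{thm:forward}}\label{app:flow}

In the appendices, a map on $\cP_R$ is called \emph{$\beta$-Lipschitz} if it is Borel and $\beta$-Lipschitz in total variation. The solutions of \eqref{eq:char} and \eqref{eq:adjoint} are Borel in $\nu$, being limits of Picard iterates.

\subsection{Sampled contexts}

\begin{lemma}[Examples]\label{lem:examples}
In each case below, the empirical measure of the tokens is an $n$-sample of its mean.
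\begin{enumerate}
\item[(a)] There are $n$ independent tokens in $B_R$, not necessarily with the same law.
\item[(b)] There are $n$ tokens, drawn uniformly without replacement from a finite list in $B_R$.
\item[(c)] The tokens are $\varphi(\omega_1),\dots,\varphi(\omega_m)\in B_R$, where $\varphi$ is measurable and $(\omega_i)$ is a stationary Markov chain on a Polish space. Its kernel satisfies $\|P^\tau(\omega,\cdot)-P^\tau(\omega',\cdot)\|_\TV\le1$ for all $\omega,\omega'$, and $n=m/(18\tau)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Marton's coupling argument; see \cite{Pau}. In (a) and (b), reveal one token at a time. Two histories that differ only in their last draw can be completed so that the final multisets differ in at most one element. In (a), use the same future draws. In (b), exchange the two list entries in question in the future draws. Thus $\epsilon_i=2/n$ is admissible.

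In (c), reveal blocks of $\tau$ states. There are at most $2m/\tau$ blocks. Consider two histories that differ only in their last block. Couple the continuations maximally at the end of each later block, and let them coincide once they meet. Each attempt succeeds with probability at least $1/2$, so the expected number of differing tokens is at most $\tau+2\tau$. Thus $\epsilon_i=6\tau/m$ is admissible, and $\sum_i\epsilon_i^2\le72\tau/m=4/n$.
\end{proof}

An \emph{$\epsilon$-perturbation} of a deterministic $\nu\in\cP_R$ is a random $\nu'\in\cP_R$ such that $\EE\nu'=\nu$ and $\|\nu'-\nu\|_\TV\le\epsilon$ almost surely. We always take $\epsilon\le2$.

\begin{lemma}\label{lem:sample}
Let $\wh\mu$ be an $n$-sample of $\mu$. Let $h$ be a bounded Borel map from $\cP_R$ to a separable Banach space, and set $h_i=\EE[h(\wh\mu)\mid\cH_i]$.
\begin{enumerate}
\item[(a)] If $h$ is $\beta$-Lipschitz, then $\|h_i-h_{i-1}\|\le\beta\epsilon_i$. If moreover the space is Hilbert, then $\EE\|h(\wh\mu)-\EE h(\wh\mu)\|^2\le4\beta^2/n$.
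\item[(b)] If $\|\EE h(\nu')-h(\nu)\|\le\beta\epsilon^2$ for every $\epsilon$, every $\nu$ and every $\epsilon$-perturbation $\nu'$ of $\nu$, then $\|\EE h(\wh\mu)-h(\mu)\|\le4\beta/n$.
\item[(c)] If $h$ is $\beta$-Lipschitz with values in $C(B_R)$, then $\bigl|\EE\int h(\wh\mu)\dd\wh\mu-\int\EE h(\wh\mu)\dd\mu\bigr|\le4\beta/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Definition~\ref{def:sample} to a countable norming family of linear functionals of $h$. In a Hilbert space, martingale increments are orthogonal.

Let $\nu_i=\EE[\wh\mu\mid\cH_i]\in\cP_R$, so that $\nu_0=\mu$ and $\nu_N=\wh\mu$. Apply the definition to $\nu\mapsto\int f\dd\nu$, with $f$ in a countable dense subset of the unit ball of $C(B_R)$. This gives $\|\nu_i-\nu_{i-1}\|_\TV\le\epsilon_i$. Conditionally on $\cH_{i-1}$, the measure $\nu_i$ is therefore an $\epsilon_i$-perturbation of $\nu_{i-1}$. Under the hypothesis of (b) we get $\|\EE h(\nu_i)-\EE h(\nu_{i-1})\|\le\beta\epsilon_i^2$, and we sum over $i$.

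Since $(h_i)$ and $(\nu_i)$ are martingales, the difference in (c) equals $\sum_i\EE\int(h_i-h_{i-1})\dd(\nu_i-\nu_{i-1})$. The $i$th term is at most $\beta\epsilon_i^2$ in absolute value.
\end{proof}

We also use the following inequality of Pinelis \cite[Theorem~3.5]{Pin}.

\begin{lemma}\label{lem:Pinelis}
Let $(S_j)$ be a martingale in a separable Hilbert space, with $S_0=0$ and $\|S_j-S_{j-1}\|\le c_j$ for deterministic $c_j$. Then $\PP(\max_j\|S_j\|\ge u)\le2\exp\bigl(-u^2/(2\sum_jc_j^2)\bigr)$ for all $u>0$.
\end{lemma}

\subsection{Stability and expansion of the contextual flow}

In this subsection, constants may also depend on a radius $r$ that bounds the Euclidean variables, the parameter paths and the given elements of $\cX$. In every application to the main results, $r$ depends only on $(R,M,L)$. Testing against $1$-Lipschitz functions that vanish at the origin gives
\begin{equation}\label{eq:push}
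\bW_1(\Phi'_\#\nu',\Phi_\#\nu)\le\|\Phi'-\Phi\|+\|\Phi\|\,\|\nu'-\nu\|_\TV.
\end{equation}

\begin{lemma}[Stability of the flow]\label{lem:flow}
Under Assumption~\ref{ass:A}, equation \eqref{eq:char} with $\Phi_{s_0}=\Psi\in\cX$ has a unique solution on $[s_0,1]$, and $\|\Phi_s\|+\|\dot\Phi_s\|\le C$. For a second set of data $(\Psi',\theta',\nu')$,
\[
\|\Phi'_s-\Phi_s\|+\|\dot\Phi'_s-\dot\Phi_s\|\le C\bigl(\|\Psi'-\Psi\|+\|\theta'-\theta\|_{L^\infty}+\|\nu'-\nu\|_\TV\bigr).
\]
\end{lemma}

\begin{proof}
By (A3), $\|\bV(\Phi,\nu;\theta(s))\|\le L(r)(1+\|\Phi\|)$ for all $\Phi\in\cX$. By (A3) and \eqref{eq:push}, $\bV$ is Lipschitz in its three arguments on bounded sets. The Cauchy--Lipschitz theorem and Gr\"onwall's inequality give the claims about $\Phi_s$. The equation then gives those about $\dot\Phi_s$.
\end{proof}

\begin{lemma}[Taylor expansion]\label{lem:Taylor}
Let $f$ be regular. Set $\mu=\Phi_\#\nu$, $\mu'=\Phi'_\#\nu'$ and $\gamma=|u'-u|+\|\Phi'-\Phi\|+\|\nu'-\nu\|_\TV$. Then
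\begin{align*}
f(u',\mu')-f(u,\mu)&=D_uf(u,\mu)(u'-u)+\int\nabla_\mu f(u,\mu)(\Phi(b))\,(\Phi'-\Phi)(b)\dd\nu(b)\\
&\quad+\int\delta_\mu f(u,\mu)(\Phi(b))\dd(\nu'-\nu)(b)+O(\gamma^2).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:push}, $\bW_1(\mu',\mu)=O(\gamma)$. Since $D_uf$ is Lipschitz,
\[
f(u',\mu')-f(u,\mu')=D_uf(u,\mu)(u'-u)+O(\gamma^2).
\]
With $g_t=\delta_\mu f(u,(1-t)\mu+t\mu')$, we also have
\[
f(u,\mu')-f(u,\mu)=\int_0^1\Bigl[\int(g_t\circ\Phi'-g_t\circ\Phi)\dd\nu+\int g_t\circ\Phi'\dd(\nu'-\nu)\Bigr]\dd t.
\]
Since $\nabla_\mu f$ is Lipschitz, the first integrand is $(Dg_0\circ\Phi)(\Phi'-\Phi)+O(\gamma^2)$. Since $\delta_\mu f$ is Lipschitz, the second is $g_0\circ\Phi+O(\gamma)$. Both errors are uniform on $B_R$, and the second is integrated against a measure of total variation at most $\gamma$.
\end{proof}

Fix an $\epsilon$-perturbation $\nu'$ of $\nu$. For a random $Y'$ and a deterministic $Y$, write
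\[
Y'\simeq Y\quad\text{if}\quad\|Y'-Y\|\le C\epsilon\ \text{ almost surely}\quad\text{and}\quad\|\EE Y'-Y\|\le C\epsilon^2.
\]
Suppose that $(u,\Phi)$ is deterministic and that $|u'-u|+\|\Phi'-\Phi\|\le C\epsilon$ almost surely. The linear terms in Lemma~\ref{lem:Taylor} then have deterministic coefficients, and the third has mean zero. Hence, for regular $f$,
\begin{equation}\label{eq:mean}
\|\EE f(u',\Phi'_\#\nu')-f(u,\Phi_\#\nu)\|\le C\bigl(|\EE u'-u|+\|\EE\Phi'-\Phi\|+\epsilon^2\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:compose}
u'\simeq u\ \text{ and }\ \Phi'\simeq\Phi\quad\Longrightarrow\quad f(u',\Phi'_\#\nu')\simeq f(u,\Phi_\#\nu).
\end{equation}

\begin{lemma}[Bias of the flow]\label{lem:flowbias}
Let Assumption~\ref{ass:A} hold, and let $\Psi'\simeq\Psi$. Let $\Phi'$ and $\Phi$ solve \eqref{eq:char} from depth $s_0$, with data $(\Psi',\nu')$ and $(\Psi,\nu)$ and the same deterministic path $\theta$. Then $\Phi'_s\simeq\Phi_s$, uniformly in $s\in[s_0,1]$.
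\end{lemma}

\begin{proof}
Lemma~\ref{lem:flow} gives $\|\Phi'_s-\Phi_s\|\le C\epsilon$. Take expectations in the integral form of \eqref{eq:char}, and apply \eqref{eq:mean} with $f=\cV$ and $u=(\Phi_t(a),\theta(t))$. Taking the supremum over $a$ gives
\[
\|\EE\Phi'_s-\Phi_s\|\le C\epsilon^2+C\int_{s_0}^s\|\EE\Phi'_t-\Phi_t\|\dd t.
\]
Gr\"onwall's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

Lemma~\ref{lem:flowbias} with $\Psi'=\Psi=\mathrm{id}$ and Lemma~\ref{lem:sample}(b) give $|\EE\wh x_s-x_s|\le C/n$. By Lemma~\ref{lem:flow}, the map $\nu\mapsto(x_s)_{s\in[0,1]}$ is $C$-Lipschitz into $H^1$. By Lemmas~\ref{lem:sample}(a) and~\ref{lem:Pinelis}, $\|\wh x-\EE\wh x\|_{H^1}\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. The embedding of $H^1$ in $L^\infty$ gives the result.\qed

\section{The adjoint system: proofs of the results of Sections~\ref{sec:adjoint} and~\ref{sec:stability}}\label{app:adjoint}

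\subsection{Proof of Proposition~\ref{prop:adjoint}}

System \eqref{eq:adjoint} is linear with bounded coefficients that are continuous in $s$, so it has a unique solution. Moreover, $|p_s|$, $|\dot p_s|$, $\|q_s\|$ and $\|\dot q_s\|$ are at most $C$. For $\xi\in\cX$, define
\[
\Lambda_s(\xi)=p_s\cdot\xi(x_0)+\int q_s\cdot\xi\dd\nu,\qquad
(\cT_s\xi)(a)=\sA_s(a)\xi(a)+\int\sB_s(a,b)\xi(b)\dd\nu(b).
\]
By \eqref{eq:adjoint} and Fubini's theorem, $\dot\Lambda_s(\xi)=-\Lambda_s(\cT_s\xi)$. Every $C^1$ path $(\xi_t)$ in $\cX$ therefore satisfies
\begin{equation}\label{eq:duality}
\nabla_x\ell(x_1,y_0)\cdot\xi_1(x_0)=\Lambda_s(\xi_s)+\int_s^1\Lambda_t(\dot\xi_t-\cT_t\xi_t)\dd t.
\end{equation}

Let $\|v\|_{L^\infty}\le1$ and $|h|\le1$, and let $\xi_t$ be the change in $\Phi_t$ when $\theta$ is replaced by $\theta+hv$. Then $\xi_0=0$, and $\|\xi_t\|=O(|h|)$ by Lemma~\ref{lem:flow}. Lemma~\ref{lem:Taylor} gives $\dot\xi_t-\cT_t\xi_t=h\sD_tv(t)+O(h^2)$. By (A2) and \eqref{eq:duality},
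\[
\cL(\theta+hv,\nu)-\cL(\theta,\nu)=h\int_0^1\Lambda_t(\sD_tv(t))\dd t+O(h^2).
\]
This is \eqref{eq:gradient}.\qed

\subsection{Proof of Proposition~\ref{prop:stability}}

By Lemma~\ref{lem:flow} and (A3), $\sD_s(a)$ is bounded by $C$ and is $C\kappa_\theta$-Lipschitz in $s$. Together with the bounds on $p,q,\dot p,\dot q$, this proves \eqref{eq:stab1}.

Let $\gamma=\|\theta'-\theta\|_{L^\infty}+\|\nu'-\nu\|_\TV$. By Lemma~\ref{lem:flow} and \eqref{eq:push}, the coefficients $\sA,\sB,\sD$ and the terminal value $p_1$ change by $O(\gamma)$, uniformly in $s,a,b$. Replacing $\nu$ by $\nu'$ in the integral of a function bounded by $C$ also costs $O(\gamma)$. Gr\"onwall's inequality for \eqref{eq:adjoint}, followed by the equation itself, gives
\begin{equation}\label{eq:pq}
|p'_s-p_s|+|\dot p'_s-\dot p_s|+\|q'_s-q_s\|+\|\dot q'_s-\dot q_s\|\le C\gamma.
\end{equation}
Substituting in \eqref{eq:gradient} proves \eqref{eq:stab2}.

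Now let Assumption~\ref{ass:C} hold, and take $\theta'=\theta$. Apply Lemma~\ref{lem:Taylor} to $f=D_\theta\cV$. At every $s$ where $\theta$ is differentiable, with $u=(\Phi_s(a),\theta(s))$,
\[
\dot\sD_s(a)=D_uf(u,\mu_s)\bigl(\dot\Phi_s(a),\dot\theta(s)\bigr)+\int\nabla_\mu f(u,\mu_s)(\Phi_s(b))\,\dot\Phi_s(b)\dd\nu(b).
\]
The factor $\dot\theta(s)$ does not depend on $\nu$. Every other factor is bounded by $C$ and is $C$-Lipschitz in $\nu$. Thus $\dot\sD_s(a)$ is bounded by $C\kappa_\theta$ and is $C\kappa_\theta$-Lipschitz in $\nu$. Differentiate \eqref{eq:gradient} in $s$ and use \eqref{eq:pq}. The derivatives of $\cG(\theta,\nu')$ and $\cG(\theta,\nu)$ then differ by at most $C\kappa_\theta\gamma$ almost everywhere, which proves \eqref{eq:stab3}.\qed

\subsection{Proof of Theorem~\ref{thm:bias}}

\begin{proof}[Proof of (a)]
Fix $s\in[0,1]$, a unit vector $v\in\RR^{d_\theta}$ and $h\in[0,1]$. For $\nu\in\cP_R$, let $\Phi^\nu$ solve \eqref{eq:char} from the identity, and set
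\[
\Psi^\nu=\Phi^\nu_s+\bV(\Phi^\nu_s,\nu;\theta(s)+hv)-\bV(\Phi^\nu_s,\nu;\theta(s)).
\]
Let $\Phi^{h,\nu}$ solve \eqref{eq:char} on $[s,1]$ from $\Psi^\nu$, with the original path $\theta$. Define
\[
\cL_h(\nu)=\ell\bigl(\Phi_1^{h,\nu}(x_0),y_0\bigr),
\]
so that $\cL_0(\nu)=\cL(\theta,\nu)$.

We first bound the bias of $\cL_h$. Let $\nu'$ be an $\epsilon$-perturbation of $\nu$. Lemma~\ref{lem:flowbias} gives $\Phi_s^{\nu'}\simeq\Phi_s^\nu$, and then \eqref{eq:compose} gives $\Psi^{\nu'}\simeq\Psi^\nu$. A second use of Lemma~\ref{lem:flowbias} gives $\Phi_1^{h,\nu'}\simeq\Phi_1^{h,\nu}$. By (A2) and Taylor's formula, $\cL_h(\nu')\simeq\cL_h(\nu)$. The constants do not depend on $s,v,h,\nu$. Hence Lemma~\ref{lem:sample}(b) yields
\begin{equation}\label{eq:lossbias}
|\EE\cL_h(\wh\mu)-\cL_h(\mu)|\le C/n,\qquad0\le h\le1.
\end{equation}

Next we expand in $h$ for fixed $\nu$. Let $\xi_t=\Phi_t^{h,\nu}-\Phi_t^\nu$ for $t\ge s$. By Lemmas~\ref{lem:flow} and~\ref{lem:Taylor},
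\[
\xi_s=h\sD_sv+O(h^2),\qquad\|\xi_t\|=O(h),\qquad\dot\xi_t-\cT_t\xi_t=O(h^2).
\]
Since $\Lambda_s(\sD_sv)=v\cdot\cG(\theta,\nu)(s)$, identity \eqref{eq:duality} gives
\begin{equation}\label{eq:needle}
\cL_h(\nu)-\cL_0(\nu)=h\,v\cdot\cG(\theta,\nu)(s)+O(h^2),\qquad\text{uniformly in }\nu\in\cP_R.
\end{equation}

Apply \eqref{eq:needle} to $\wh\mu$ and to $\mu$, subtract, and take expectations. By \eqref{eq:lossbias},
\[
h\,\bigl|v\cdot\bigl(\EE\cG(\theta,\wh\mu)(s)-\cG(\theta,\mu)(s)\bigr)\bigr|\le C\bigl(1/n+h^2\bigr).
\]
Choose $h=n^{-1/2}$ and take the supremum over $v$ and $s$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), it is enough to bound $\EE\|\cG(\theta,\wh\mu)-\EE\cG(\theta,\wh\mu)\|_{L^\infty}$. Set
\[
w_s(a)=\int F(\Phi_s(a),\Phi_s(b);\theta(s))\dd\nu(b),\qquad
Y_s^\nu(a)=\bigl(\Phi_s(a),q_s(a),w_s(a),x_s,p_s,w_s(x_0)\bigr).
\]
Under Assumption~\ref{ass:B},
\[
\sD_s(a)=\int\bigl[D\cF(w_s(a))\,D_\theta F(\Phi_s(a),\Phi_s(b);\theta(s))+D_\theta G(\Phi_s(a);\theta(s))\bigr]\dd\nu(b).
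\]
Thus \eqref{eq:gradient} has the form
\[
\cG(\theta,\nu)(s)=\iint\Gamma\bigl(Y_s^\nu(a),Y_s^\nu(b),\theta(s)\bigr)\dd\nu(a)\dd\nu(b).
\]
Here $\Gamma$ does not depend on $\nu$. It is bounded by $C$ and $C$-Lipschitz on a compact convex set that contains all its arguments.

For each $a$, the path $s\mapsto Y_s^\nu(a)$ is $C\kappa_\theta$-Lipschitz, and the map $\nu\mapsto Y^\nu(a)$ is $C\kappa_\theta$-Lipschitz into $H^1$. For the components $\Phi,x,p,q$, this follows from Lemma~\ref{lem:flow} and \eqref{eq:pq}. For $w$, differentiate in $s$ under the integral and use that $DF$ is bounded and Lipschitz.

Let $\overline Y=\EE Y^{\wh\mu}$ and $h(\nu)(a)=\sup_s|Y_s^\nu(a)-\overline Y_s(a)|$. Lemma~\ref{lem:sample}(a) in $H^1$ gives $\EE h(\wh\mu)(a)\le C\kappa_\theta/\sqrt n$ for each $a$. The map $h$ is $C\kappa_\theta$-Lipschitz into $C(B_R)$, so Lemma~\ref{lem:sample}(c) gives $\EE\int h(\wh\mu)\dd\wh\mu\le C\kappa_\theta/\sqrt n$. Define
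\[
J(\nu)(s)=\iint\Gamma\bigl(\overline Y_s(a),\overline Y_s(b),\theta(s)\bigr)\dd\nu(a)\dd\nu(b).
\]
Since $\Gamma$ is Lipschitz, we obtain $\EE\|\cG(\theta,\wh\mu)-J(\wh\mu)\|_{L^\infty}\le C\kappa_\theta/\sqrt n$.

The integrand of $J$ is deterministic, bounded and $C\kappa_\theta$-Lipschitz in $s$. Hence $J$ is $C\kappa_\theta$-Lipschitz into $H^1$, and Lemma~\ref{lem:sample}(a) gives $\EE\|J(\wh\mu)-\EE J(\wh\mu)\|_{L^\infty}\le C\kappa_\theta/\sqrt n$. Therefore
\[
\EE\|\cG(\theta,\wh\mu)-\EE\cG(\theta,\wh\mu)\|_{L^\infty}\le2\,\EE\|\cG(\theta,\wh\mu)-\EE J(\wh\mu)\|_{L^\infty}\le C\kappa_\theta/\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Let $\nu'$ be an $\epsilon$-perturbation of $\nu$, and mark the associated quantities with a prime. By Lemma~\ref{lem:flowbias}, \eqref{eq:compose} and Assumption~\ref{ass:C}, uniformly in $s,a,b$,
\[
\sA'_s(a)\simeq\sA_s(a),\qquad\sB'_s(a,b)\simeq\sB_s(a,b),\qquad\sD'_s(a)\simeq\sD_s(a),\qquad p'_1\simeq p_1.
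\]
By \eqref{eq:pq}, $|p'_s-p_s|+\|q'_s-q_s\|\le C\epsilon$.

Each term on the right of \eqref{eq:adjoint} and \eqref{eq:gradient} is a bounded multilinear expression in two or three of $\sA,\sB,\sD,p,q,\nu$. Expand it around the unprimed values. Terms with at least two increments are $O(\epsilon^2)$. Terms with one increment have deterministic coefficients. Their expectation is $O(\epsilon^2)$ for an increment of $\sA$, $\sB$ or $\sD$, and zero for the increment of $\nu$. With $b(s)=|\EE p'_s-p_s|+\|\EE q'_s-q_s\|$, we obtain
\[
b(s)\le C\epsilon^2+C\int_s^1b(t)\dd t,\qquad
|\EE\cG(\theta,\nu')(s)-\cG(\theta,\nu)(s)|\le C\bigl(b(s)+\epsilon^2\bigr).
\]
Gr\"onwall's inequality gives $b(s)\le C\epsilon^2$, and Lemma~\ref{lem:sample}(b) concludes the proof.
\end{proof}

\section{Non-asymptotic OGD analysis: proof of Theorem~\ref{thm:backward}}\label{app:OGD}

Set $\lambda_c=2C_0$, $\rho=1-\eta\lambda\in(0,1]$ and $\Delta_k=\wh\theta_k-\theta_k$. In this appendix, $\|\cdot\|$ is the $L^\infty$ norm. In regime (i), all indices are at most $T/\eta$. Let $\tau$ be the first index with $\|\Delta_\tau\|>1$, and set $\tau=\infty$ if there is none.

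\subsection{Boundedness of the iterates}

Suppose first that $T\le1/\lambda_c$ or that $\lambda\ge\lambda_c$. Then $C_0\eta\sum_{j<k}\rho^j\le1/2$. By \eqref{eq:stab1} and induction, both $\theta_k$ and $\wh\theta_k$ lie within $1/2$ of $\rho^k\theta_0$. Hence $\|\theta_k\|\le M+1$ and $\tau=\infty$. This proves the last sentence of (i).

In both regimes, we now have $\|\wh\theta_j\|\le M+2$ for $j<\tau$. For such $j$, \eqref{eq:stab1} gives
\[
\Lip(\wh\theta_{j+1})\le(\rho+\eta C_0)\Lip(\wh\theta_j)+\eta C_0.
\]
It follows that $\kappa_{\wh\theta_j}\le\kappa$ for $j<\tau$, where $\kappa=(M+1)e^{C_0T}$ in regime (i). In regime (ii) we may take $\kappa=M+2$, because $\rho+\eta C_0\le1-\eta C_0$.

\subsection{Accumulated sampling error}

Define
\[
\zeta_j=\mathbf 1_{\{j<\tau\}}\bigl(\cG_j(\wh\theta_j,\wh\mu_0^j)-\cG_j(\wh\theta_j,\mu_0^j)\bigr).
\]

\begin{lemma}\label{lem:noise}
Let $w_0,\dots,w_{k-1}\in[0,\eta]$ be deterministic, with $\sum_jw_j\le S$ for some $S\ge1$. With probability at least $1-\delta$,
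\[
\max_{m\le k}\Bigl\|\sum_{j<m}w_j\zeta_j\Bigr\|\le C\kappa S\,\varepsilon_n(\delta).
\]
\end{lemma}

\begin{proof}
The contexts are independent, so we may realize them, with their filtrations, on the factors of a product space. Reveal these filtrations one after another, and let $\EE_j$ denote conditioning on the factors $0,\dots,j-1$. These factors determine $\wh\theta_j$ and $\mathbf 1_{\{j<\tau\}}$.

Let $h_j$ be $\beta$-Lipschitz maps into a separable Hilbert space, where $h_j$ is determined by the same factors. By Lemma~\ref{lem:sample}(a), the sums $\sum_{j<m}w_j(h_j(\wh\mu_0^j)-\EE_jh_j(\wh\mu_0^j))$ form a subsequence of a martingale whose increments are bounded by $\beta w_j\epsilon_{j,i}$. Here $(\epsilon_{j,i})_i$ are the numbers attached to $\wh\mu_0^j$ by Definition~\ref{def:sample}. The squares of these bounds sum to at most $4\beta^2\eta S/n$. By Lemma~\ref{lem:Pinelis}, with probability at least $1-\delta$,
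\begin{equation}\label{eq:mart}
\max_{m\le k}\Bigl|\sum_{j<m}w_j\bigl(h_j(\wh\mu_0^j)-\EE_jh_j(\wh\mu_0^j)\bigr)\Bigr|\le\beta\sqrt{\frac{8\eta S\log(2/\delta)}n},
\end{equation}
where $|\cdot|$ is the Hilbert norm. We apply this in three ways, always viewing $\zeta_j$ as a function of $\wh\mu_0^j$.

\smallskip\noindent\emph{Under Assumption~\ref{ass:A} alone.}
Theorem~\ref{thm:bias}(a) gives $\sum_jw_j\|\EE_j\zeta_j\|\le CS/\sqrt n$. Let $N=\lceil\sqrt n\rceil$. For each $s\in\{1/N,\dots,1\}$, apply \eqref{eq:mart} to $\zeta_j(s)$, with $\beta=C_0$ and with $\delta/N$ in place of $\delta$. By \eqref{eq:stab1}, the centered sums are $4C_0\kappa S$-Lipschitz in $s$. A union bound therefore gives the estimate
\[
\frac{C\kappa S}{\sqrt n}+C\sqrt{\frac{\eta S\log(2N/\delta)}n}\le C\kappa S\,\varepsilon_n(\delta).
\]

\noindent\emph{Under Assumption~\ref{ass:B}.}
Theorem~\ref{thm:bias}(b) gives $\EE_j\|\zeta_j\|\le C\kappa/\sqrt n$. Apply \eqref{eq:mart} to the scalars $\|\zeta_j\|$, with $\beta=C_0$, and use the triangle inequality.

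\smallskip\noindent\emph{Under Assumption~\ref{ass:C}.}
Theorem~\ref{thm:bias}(c) gives $\sum_jw_j\|\EE_j\zeta_j\|\le CS/n$. By \eqref{eq:stab3}, we may apply \eqref{eq:mart} to $\zeta_j$ in $H^1$, with $\beta=C\kappa$. The embedding in $L^\infty$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:backward}}

For $j<\tau$, subtracting the two updates in \eqref{eq:OGD} gives
\[
\Delta_{j+1}=\rho\Delta_j-\eta\bigl(\cG_j(\wh\theta_j,\mu_0^j)-\cG_j(\theta_j,\mu_0^j)\bigr)-\eta\zeta_j.
\]
Set $Z_k=\eta\sum_{j<k}\rho^{k-1-j}\zeta_j$. By \eqref{eq:stab2}, for $k\le\tau$,
\begin{equation}\label{eq:recursion}
\|\Delta_k\|\le\|Z_k\|+C_0\eta\sum_{j<k}\rho^{k-1-j}\|\Delta_j\|.
\end{equation}

\noindent\emph{Statement (i).}
The weights $\rho^{k-1-j}$ are monotone in $j$ and lie in $[0,1]$. Summation by parts gives $\|Z_k\|\le2\max_{m\le k}\|\eta\sum_{j<m}\zeta_j\|$. Apply Lemma~\ref{lem:noise} with $w_j=\eta$ and $S=1+T$, and then the discrete Gr\"onwall inequality to \eqref{eq:recursion}. With probability at least $1-\delta$,
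\[
\max_{k\le\min\{\tau,T/\eta\}}\|\Delta_k\|\le Ce^{C_0T}\kappa(1+T)\,\varepsilon_n(\delta)\le Ce^{CT}\varepsilon_n(\delta).
\]
The left side exceeds $1$ if $\tau\le T/\eta$, and otherwise it equals $\max_{k\le T/\eta}\|\Delta_k\|$. This proves (i).

\smallskip\noindent\emph{Statement (ii).}
Here $\tau=\infty$. Apply Lemma~\ref{lem:noise} with $w_j=\eta\rho^{k-1-j}$ and $S=1$. Integrating the tail bound gives, for all $k$ and all $q\ge1$,
\[
(\EE\|Z_k\|^q)^{1/q}\le C\bigl(r_n+\sqrt{\eta q/n}\bigr)=:a_q.
\]
Let $u_k=(\EE\|\Delta_k\|^q)^{1/q}$. Since $C_0/\lambda\le1/2$, Minkowski's inequality and \eqref{eq:recursion} give $u_k\le a_q+\frac12\max_{j<k}u_j$. By induction, $u_k\le2a_q$. Take $q=\log(2/\delta)$. Markov's inequality yields $\PP(\|\Delta_k\|>2ea_q)\le e^{-q}\le\delta$.\qed

\section{Lower bounds: proof of Theorem~\ref{thm:lower}}\label{app:lower}

All data streams below are constant, and $c,C$ are universal. Write $t=k\eta$ and $\rho=1-\eta\lambda$. In part (i), $\rho^j\ge1-\lambda t\ge1/2$ for $j\le k$. We use the following consequence of H\"older's inequality:
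\begin{equation}\label{eq:Holder}
\EE|X|\ge(\EE X^2)^{3/2}(\EE X^4)^{-1/2}.
\end{equation}

\subsection{Self-attention}

Take \eqref{eq:attention} with $d=1$ and $\ell(x,y)=(x-y)^2/2$. Let $x_0=1$, $y_0=0$ and $\theta_0\equiv(0,0,1)$, and let $\mu_0$ be uniform on $\{-1,1\}$. The assumptions hold by Appendix~\ref{app:transformers}.

The derivatives of $\cV$ in $Q$ and $K$ vanish at $Q=K=0$, so these two parameters remain zero. For a context with mean $m$, the output is then $x_1=1+m(\exp(\int_0^1V(s)\dd s)-1)$. If $V\equiv v$, the gradient in $V$ is the constant path $me^v+m^2e^v(e^v-1)$. Hence the population iterates are $v_j=\rho^j$, and
\[
\wh v_{j+1}=\rho\wh v_j-\eta\,\wh m_je^{\wh v_j}-\eta\,\wh m_j^2e^{\wh v_j}(e^{\wh v_j}-1),
\]
where the $\wh m_j$ are independent averages of $n$ random signs. While $\wh v_j\in[1/2,3/2]$, each step has size at most $\eta(3\lambda/2+e^3)\le21\eta(1+\lambda)$. Thus $\wh v_j$ stays in this interval for $j\le k$.

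We have $v_k-\wh v_k=X+Y$, where
\[
X=\eta\sum_{j<k}\rho^{k-1-j}e^{\wh v_j}\wh m_j,\qquad
Y=\eta\sum_{j<k}\rho^{k-1-j}e^{\wh v_j}(e^{\wh v_j}-1)\wh m_j^2.
\]
Here $Y\ge0$ and $\EE Y\ge ct/n$. Revealing one sign at a time exhibits $X$ as a sum of $kn$ martingale increments, each of absolute value between $\eta/(2n)$ and $5\eta/n$. So $\EE X=0$ and $\EE X^2\ge t\eta/(4n)$, while Lemma~\ref{lem:Pinelis} gives $\EE X^4\le C(t\eta/n)^2$. By \eqref{eq:Holder}, $\EE|X|\ge c\sqrt{t\eta/n}$. Finally, $\EE|X+Y|$ is at least $\EE Y$ and at least $\EE|X|-\EE Y$. Therefore
\[
3\,\EE|v_k-\wh v_k|\ge\EE|X|+\EE Y\ge ct\bigl(1/n+\sqrt{\eta/n}\bigr).
\]

\subsection{Kernel form}\label{sec:lowerB}

Let $d=2$, $d_\theta=1$, $x_0=y_0=0$, $\theta_0\equiv0$ and $\ell(x,y)=-x\cdot\mathbf e_2$. Let $\mu_0$ be uniform on $\{\pm\mathbf e_1\}$, and put $f(z)=\sin(\frac\pi2z\cdot\mathbf e_1)$. Define
\[
\cV(x,\mu;\vartheta)=\psi\Bigl(\vartheta+\int f\dd\mu\Bigr)\mathbf e_2,\qquad\psi(w)=\int_0^w\min\{|u|,2\}\dd u.
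\]
Assumptions~\ref{ass:A} and~\ref{ass:B} hold, with $F=\vartheta+f(y)$ and $\cF=\psi\,\mathbf e_2$. The flow preserves $\int f\dd\mu_s$, so $\cG(\theta,\nu)(s)=-\psi'(\theta(s)+\int f\dd\nu)$. Thus $\theta_j=0$. The empirical iterates are constant paths with values in $[0,2t]\subset[0,1]$, and
\[
\wh\theta_{j+1}=\rho\wh\theta_j+\eta\,|\wh\theta_j+\wh m_j|.
\]
By symmetry and \eqref{eq:Holder}, $\EE|a+\wh m_j|\ge\EE|\wh m_j|\ge(3n)^{-1/2}$ for every $a\in\RR$. Since $\wh m_j$ is independent of $\wh\theta_j$, we get $\EE\wh\theta_k\ge ct/\sqrt n$. Mollifying $\psi$ at a sufficiently small scale gives a $C^2$ example with the same bounds.

\subsection{General contextual flow maps}

Let $\lambda=0$. The preceding example suffices when $\eta\log n$ is bounded by a universal constant. Since $\eta\le1$, we may assume that $\eta\log n\ge1$ and that $n$ is large.

Set $\epsilon=n^{-1/4}$, $J=\lfloor1/(5\epsilon)\rfloor$ and $s_i=5i\epsilon$ for $1\le i\le J$. Let $d=2^J+1$, and index the coordinates by the vectors $\omega\in\{-1,1\}^J$ and one extra symbol $*$. Let $\mu_0$ be uniform on the basis vectors $\mathbf e_\omega$, and define
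\[
f_i(z)=\frac{2\sum_\omega\omega_iz_\omega^2}{1+\sum_\omega z_\omega^2}.
\]
These functions and their first two derivatives are bounded by universal constants. Under $\mu_0$ they are independent random signs.

Fix a smooth $\chi$, supported in $[-2,2]$, with $|\chi|\le2$ and $\chi(w)=w$ on $[-1,1]$. Take $d_\theta=1$, $x_0=y_0=0$, $\theta_0(s)=s$, $\ell(x,y)=-x\cdot\mathbf e_*$ and
\[
\cV(x,\mu;\vartheta)=\epsilon^2\sum_{i=1}^J\chi\Bigl(\frac{\vartheta-s_i}\epsilon\Bigr)\,\chi\Bigl(\frac1\epsilon\int f_i\dd\mu\Bigr)\mathbf e_*.
\]
The summands have disjoint supports in $\vartheta$. Each derivative in $\vartheta$ or $\mu$ costs a factor $C/\epsilon$, and Assumption~\ref{ass:A} involves at most two of them. It therefore holds with universal constants.

The flow preserves each $\int f_i\dd\mu_s$. Since $\chi(0)=0$, we have $\theta_j=\theta_0$. Let $\wh m_{j,i}=\int f_i\dd\wh\mu_0^j$. As $\chi'=1$ on $[-1,1]$, induction on $j\le k$ gives $|\wh\theta_j(s_i)-s_i|\le2j\eta\epsilon\le\epsilon$ and
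\[
\wh\theta_k(s_i)-\theta_k(s_i)=\eta\sum_{j<k}\epsilon\,\chi(\wh m_{j,i}/\epsilon).
\]
We have $|\epsilon\chi(m/\epsilon)-m|\le3\cdot\mathbf 1_{\{|m|>\epsilon\}}$ for $|m|\le1$, and $\PP(|\wh m_{j,i}|>\epsilon)\le2e^{-\sqrt n/2}$. With $S_i=n\sum_{j<k}\wh m_{j,i}$, it follows that
\[
\EE\|\wh\theta_k-\theta_k\|_{L^\infty}\ge\frac\eta n\,\EE\max_{i\le J}|S_i|-6tJe^{-\sqrt n/2}.
\]
The $S_i$ are independent sums of $kn$ random signs, and $(kn)^{-1/2}\le J^{-2}$. Let $g$ be a standard Gaussian variable. By the Berry--Esseen theorem, for large $n$,
\[
\PP\bigl(|S_i|\ge\sqrt{kn\log J}\bigr)\ge\PP\bigl(|g|\ge\sqrt{\log J}\bigr)-CJ^{-2}\ge1/J.
\]
Hence $\max_i|S_i|\ge\sqrt{kn\log J}$ with probability at least $1-1/e$. Using $\eta\log n\ge1$, we conclude that
\[
\EE\|\wh\theta_k-\theta_k\|_{L^\infty}\ge\frac12\sqrt{\frac{t\eta\log J}n}-6tJe^{-\sqrt n/2}\ge ct\sqrt{\frac{1+\eta\log n}n}.
\]
This completes the proof of part (i).

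\subsection{The logarithmic horizon}

Keep the data of Section~\ref{sec:lowerB}, with $\lambda=0$, and take
\[
\cV(x,\mu;\vartheta)=\frac12\Bigl(\vartheta+\Bigl(\int f\dd\mu\Bigr)^2\Bigr)^2\mathbf e_2.
\]
Assumptions~\ref{ass:A} and~\ref{ass:C} hold. We have $\theta_k=0$ and $\wh\theta_{k+1}=(1+\eta)\wh\theta_k+\eta\wh m_k^2$. For odd $n$, $\wh m_k^2\ge n^{-2}$. For $\eta\le1$ this gives
\[
\wh\theta_k\ge\frac{(1+\eta)^k-1}{n^2}\ge\frac{2^{k\eta}-1}{n^2},
\]
which proves part (ii).\qed

\section{Verification of Assumptions~\ref{ass:A} and~\ref{ass:C} for transformer architectures}\label{app:transformers}

\begin{proposition}
Let $\cV$ be a finite sum of attention heads \eqref{eq:attention} and MLP blocks $W_1\sigma(W_2x+b)$, with the Frobenius norm on the parameters. Suppose that $\sigma$ acts coordinatewise, that $\sigma(0)=0$, and that $\sigma',\sigma'',\sigma'''$ are bounded. Let $\ell(x,y)=|x-y|^2/2$. Then \textup{(A2)}, \textup{(A3)} and Assumption~\ref{ass:C} hold, with $L$ depending only on $R$, $\sigma$ and the number of summands.
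\end{proposition}

\begin{proof}
All bounds in this proof are independent of the dimensions. If $f$ and its first two derivatives are bounded on balls, then both $f(u)$ and $\int f(u,y)\dd\mu(y)$ are regular. A linear derivative of the latter is $f(u,z)$. By the product and chain rules, regularity is preserved, with a larger $L$, under sums, bounded bilinear products, and reciprocals of scalar maps that are bounded away from zero on balls.

For an attention head, let $u=(x,Q,K,V)$, $E(u,y)=e^{\langle Qx,Ky\rangle}$ and $N(u,y)=E(u,y)Vy$. The expressions $\langle Qx,Ky\rangle$ and $Vy$ are multilinear with norm at most one. So $E$, $N$ and their first three derivatives are bounded on balls. Moreover, $Z=\int E\dd\mu\ge e^{-r^4}$ when $|u|\le r$ and $\mu\in\cP_r$. The formulas
\begin{gather*}
\cV=\frac1Z\int N\dd\mu,\qquad
D_u\cV=\frac1Z\Bigl(\int D_uN\dd\mu-\cV\int D_uE\dd\mu\Bigr),\\
\nabla_\mu\cV(z)=\frac1Z\bigl(D_yN(u,z)-\cV\,D_yE(u,z)\bigr)
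\end{gather*}
show that these three maps are regular. The growth condition holds because $|\cV|\le\|V\|r$ for $\mu\in\cP_r$.

For an MLP block, $|\sigma(w)|\le\|\sigma'\|_\infty|w|$ gives the growth condition. The Euclidean norm of a coordinatewise product is at most the product of the norms, so $\|D^j\sigma\|\le\|\sigma^{(j)}\|_\infty$ for $j=1,2,3$. The block and its first three derivatives are thus bounded on balls, and they do not depend on $\mu$. Finally, $\nabla_x\ell(x,y)=x-y$ is affine.
\end{proof}

\end{document}
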